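# One Sequence per History: When the Streak Selection Bias in a Markov Chain Can Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Sanjurjo (2018) showed that the usual measure of the hot hand is biased for i.i.d. outcomes. This paper asks when any estimator can avoid such a bias if outcomes may really depend on the past. The data are independent sequences of bounded length, with given opening outcomes, from an unknown and unrestricted Markov chain of order $k$. A linear combination of the probabilities that follow $r$ different histories can be estimated without bias, conditional on an estimate being reported, if and only if there are at least $r$ sequences. With fewer, length need not help: from one binary sequence, the smallest worst-case bias for the difference between two histories that are not streaks is exactly one-half. The difference between hit streaks and miss streaks is more forgiving. A simple estimator understates it under every positive chain, by an amount exponentially small in the length.

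## 1 Introduction

Nora knows that the proportion of heads following a head is biased, and she has found a repair. She crosses out the last flip she recorded, unless it is the only one. Her *trimmed* proportion is exactly unbiased, even for a coin that remembers its previous flip. The same repair works for the flips that follow a tail. To measure streakiness she subtracts one trimmed proportion from the other, and the bias comes back.

Table 1 shows why. The difference exists only when both proportions do, and this requirement is a new form of selection.

**Table 1.** *Trimmed proportions of heads in three flips of a fair coin. Each column is averaged over the sequences for which it is defined.*

| Sequence | After H | After T | Difference |
|---|---|---|---|
| TTT | – | 0 | – |
| TTH | – | 0 | – |
| THT | 0 | 1 | −1 |
| THH | 1 | 1 | 0 |
| HTT | 0 | 0 | 0 |
| HTH | 0 | 1 | −1 |
| HHT | 1 | – | – |
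| HHH | 1 | – | – |
| Expectation | 1/2 | 1/2 | −1/2 |

Nora could try a cleverer formula, a longer sequence, or a different rule for which sequences to keep. I prove that if she does not know how the coin depends on its past, and takes its opening flip as given, no combination of these is exactly unbiased. A second sequence solves her problem.

This is one case of a general count. For a Markov chain of any order on any finite alphabet, a linear measure can be freed of selection bias precisely when there is one independent sequence for each history it involves (Theorem 1). A shortage can be costly. For many measures, the best policy in the worst case is to estimate one probability per sequence and guess the others, however long the sequences are (Theorem 2).

The question comes from Miller and Sanjurjo (2018; henceforth MS). They found the bias in the analysis of Gilovich, Vallone and Tversky (1985; henceforth GVT) and subtracted its value for an i.i.d. shooter. Ritzwoller and Romano (2022) give estimators that are exactly unbiased for i.i.d. shooters and consistent for streaky ones. But the size of the hot hand matters when the shooter is not i.i.d., and for that case MS assess their correction by simulation. Section 3 gives an estimator whose bias is known exactly, and is negative, for every shooter with memory $k$.

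The closest earlier impossibility results that I know are these. Browning and Carro (2010) show that the transition probabilities of a two-state chain have no unbiased estimator. Here the researcher may also design the selection rule, which changes the answer, as the first two columns of Table 1 illustrate. Crank and Fill (2002) show that interruptible exact sampling from a stationary distribution is impossible with one copy of a chain and possible with enough copies. Counting the replications needed for unbiasedness goes back to Halmos (1946) in the i.i.d. case.

Three tools are borrowed. Trimming adapts an exchangeability argument from fixed-budget sampling (Pathak 1976; Glynn and Heidelberger 1990). The link between discarding samples and rational functions appears in Mossel and Peres (2005). The lower bounds use the $h$-transform of Doob (1959).

## 2 The Limits of Bias Correction

Outcomes lie in a finite alphabet with at least two letters. A *history* $v=(v_1,\dots,v_k)$ lists the last $k$ outcomes, oldest first, and $vx$ is the history that results when the next outcome is $x$. A history is a *streak* if its letters are all equal, and *mixed* otherwise. A *process* $P$ gives the probability $P(v,x)$ of outcome $x$ after history $v$. It is *positive* if all these probabilities are.

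The data $\gamma$ are $R\ge1$ independent sequences from one unknown positive process. Each consists of a given opening history followed by $n\ge k+1$ outcomes. The target is a linear measure
$$f(P)=\sum_{v,x}c(v,x)P(v,x).$$
It *involves* the history $v$ if $c(v,x)$ is not constant in $x$.

A *procedure* reports a real number $T(\gamma)$ with probability $W(\gamma)$ and otherwise reports nothing, where $W$ is not identically zero. As in MS, it is judged by its expectation conditional on a report,
$$\mu(P)=\frac{E_P[WT]}{E_P[W]}.$$
It is *unbiased* if $\mu(P)=f(P)$ for every positive $P$. The definition covers sample splitting, bootstrap corrections, and any stopping rule that ends within $n$ outcomes. A randomized estimate can be replaced by its mean given the data and a report.

**Theorem 1.** *Let the linear measure $f$ involve $r\ge 1$ histories.*

*(i) If $R<r$, no procedure is unbiased, whatever the length and the openings. None satisfies $\mu=f$ even on a nonempty open set of positive processes.*

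*(ii) If $R\ge r$, there is an unbiased nonrandomized procedure with values between $\min f$ and $\max f$. For each positive $P$, as $n\to\infty$, it reports with probability tending to one and differs from the pooled maximum likelihood estimate by $o_p(n^{-1/2})$.*

**Outline of Proof:** The full proof is in Appendix A. For (ii), each history is assigned its own sequence, and a report is made when each history appears in that sequence.

For (i), take a process in which streaks never end, and reweight its paths by a factor $t_a$ according to the letter $a$ on which they eventually settle. The result is again a Markov chain. Its probabilities after history $v$ have as denominator a linear form $h_v(t)$, and different histories have different forms. The likelihood of a sequence, however, varies with $t$ only through its opening, which is fixed, and its final history. In the limit of very persistent streaks, $\mu$ is therefore a ratio of forms of degree $R$, whatever the procedure. Each history that $f$ involves must contribute its own factor $h_v$ to the denominator, so $r\le R$.

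### 2.1 Quantifying the unavoidable bias

The *worst-case bias* of a procedure is $B=\sup|\mu(P)-f(P)|$, taken over positive $P$. Let $B^*$ be its infimum over all procedures. For binary outcomes write $p_v=P(v,1)$, and let $\mathbf 0$ and $\mathbf 1$ be the two streaks.

**Theorem 2.** *In (i) and (ii), let outcomes be binary and $f=\sum_v c_vp_v$.*

*(i) Suppose that $f$ involves more than $R$ mixed histories, and let $c$ be the $(R+1)$-th largest value of $|c_v|$ among them. Then $B^*\ge c/2$ for every $n$. Equality holds if $f$ involves exactly $R+1$ histories.*

*(ii) Suppose that $f$ involves at most $R$ mixed histories and $n\ge 3k+2$. Then some procedure with values between $\min f$ and $\max f$ has*
$$B\le \frac{|c_{\mathbf 0}|+|c_{\mathbf 1}|}{\lfloor (n-3k)/2\rfloor}.$$

*(iii) Let $k=1$ and $f=\sum_{l=1}^r c_lP(i_l,j_l)$, with $|c_1|\ge\dots\ge|c_r|$. Suppose that the $2r$ letters $i_l,j_l$ are distinct and that the alphabet has at least one more. Then for every $n$,*
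$$B^*=\tfrac12\sum_{l>R}|c_l|.$$

For example, let a shooter have memory four, and compare her hit probability after exactly three hits with that after exactly three misses. Both histories are mixed. With one sequence, even of a billion shots, $B^*=1/2$. One attains this value by estimating the first probability and guessing one-half for the second. With two sequences, $B^*=0$.

The worst cases are processes whose streaks are long relative to $n$. At any fixed positive process the bias can be made exponentially small in $n$ (Appendix A.1).

### 2.2 The role of the assumptions

*Bounded length.* With no bound, one can wait for every history to appear and record the outcome that first follows it.

*Given openings.* Known information about how the openings arise can help. For a stationary binary chain with $k=1$, the pairs 01 and 10 are equally likely. Report only when the first two outcomes differ, and score $+1$ or $-1$ according to whether the third repeats the second. This is unbiased for $p_1-p_0$. The help is limited: with stationary openings, the lower bound in Theorem 2(i) holds with $2R$ in place of $R$ (Appendix A.5).

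*The model and the target.* The lower bounds concern linear measures of the unrestricted chain. They need not hold for nonlinear measures or for parametric submodels. None of the results covers hidden regime shifts.

## 3 Application to the Hot Hand

GVT's measure is $D_k=p_{\mathbf 1}-p_{\mathbf 0}$, the hit probability after $k$ hits less that after $k$ misses. The binary chain of order $k$ allows any dependence on the last $k$ shots, including the positive feedback models that MS simulate.

### 3.1 One session per player

By Theorem 1, $D_k$ has no unbiased procedure when $R=1$. Because both its histories are streaks, one can nevertheless come close.

Let $\tilde D_k$ be the difference between the two trimmed proportions. Place the opening at time 0, let $\tau_1$ and $\tau_0$ be the first times at which the history is $\mathbf 1$ and $\mathbf 0$, and put $\tau=\max(\tau_0,\tau_1)$. Like GVT's statistic, $\tilde D_k$ is defined exactly when $\tau\le n-1$.

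**Theorem 3.** *Consider one binary sequence with $n\ge 2k+1$.*

*(i) For every positive process of order $k$ and every distribution of the opening,*
$$E[\tilde D_k\mid \tau\le n-1]-D_k=-\frac{p_{\mathbf 1}\,\mathbb P(\tau_1<\tau_0=n-1)+(1-p_{\mathbf 0})\,\mathbb P(\tau_0<\tau_1=n-1)}{\mathbb P(\tau\le n-1)}.$$
*This is strictly negative, and for a fixed process it tends to zero exponentially in $n$.*

*(ii) For a given opening, every procedure for $D_k$ with values in $[-1,1]$ has worst-case bias at least $1/(4n+4)$.*

Together with Theorem 2(ii), part (ii) shows that for fixed $k$ the best worst-case bias among such procedures is of order $1/n$.

Part (i) shows that trimming is conservative and needs no knowledge of the shooter's parameters. For a fair coin, 100 shots and $k=3$, MS find a bias of $-8$ percentage points in GVT's statistic. The bias of $\tilde D_3$ is smaller in magnitude than $0.003$ percentage points (Appendix B).

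The counts in Table 2 of MS determine $\tilde D_3$ for any player whose sequence does not end in four equal outcomes. If none does, the average over the 25 players is about $+14.5$ percentage points, against their corrected $+13$. Any exception lowers this figure. I have not examined the raw sequences.

### 3.2 Two sessions per player

Suppose instead that a player shoots two independent sessions governed by the same process. Discard the first session up to its first hit streak, and the second up to its first miss streak. Report if both remainders are nonempty.

Compute the two trimmed proportions in each remainder, borrowing from the other session any that is undefined. Then average the two differences. This is the procedure of Theorem 1(ii). It is exactly unbiased for $D_k$ and asymptotically as precise as GVT's statistic computed from the pooled counts.

## 4 Conclusion

The streak selection bias was discovered in one statistic, but no choice of statistic or of sample selection eliminates selection bias in general. For linear measures of an unrestricted Markov chain with given openings and bounded length, exact correction requires one independent sequence per history, and that many suffice. For a shooter with memory $k$, one session yields a provably conservative estimate of the hot hand, and two yield an unbiased one.

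## References

Browning, M., and J. M. Carro (2010): "Heterogeneity in Dynamic Discrete Choice Models," *Econometrics Journal*, 13, 1–39.

Crank, K., and J. A. Fill (2002): "Interruptible Exact Sampling in the Passive Case," *Methodology and Computing in Applied Probability*, 4, 359–376.

Doob, J. L. (1959): "Discrete Potential Theory and Boundaries," *Journal of Mathematics and Mechanics*, 8, 433–458.

Gilovich, T., R. Vallone, and A. Tversky (1985): "The Hot Hand in Basketball: On the Misperception of Random Sequences," *Cognitive Psychology*, 17, 295–314.

Glynn, P. W., and P. Heidelberger (1990): "Bias Properties of Budget Constrained Simulations," *Operations Research*, 38, 801–814.

Halmos, P. R. (1946): "The Theory of Unbiased Estimation," *Annals of Mathematical Statistics*, 17, 34–43.

Miller, J. B., and A. Sanjurjo (2018): "Surprised by the Hot Hand Fallacy? A Truth in the Law of Small Numbers," *Econometrica*, 86, 2019–2047.

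Mossel, E., and Y. Peres (2005): "New Coins from Old: Computing with Unknown Bias," *Combinatorica*, 25, 707–724.

Pathak, P. K. (1976): "Unbiased Estimation in Fixed Cost Sequential Sampling Schemes," *Annals of Statistics*, 4, 1012–1017.

Ritzwoller, D. M., and J. P. Romano (2022): "Uncertainty in the Hot Hand Fallacy: Detecting Streaky Alternatives to Random Bernoulli Sequences," *Review of Economic Studies*, 89, 976–1007.

## Appendix A: Section 2 Proofs

### A.1 Proof of Theorem 1(ii)

Say that $v$ *appears* in a sequence if it is the history at one of the times $0,\dots,n-1$. Let $Y_1,\dots,Y_N$ be the outcomes that follow its appearances. The trimmed proportion $\tilde P(v,x)$ is the frequency of $x$ among $Y_1,\dots,Y_{\max(N-1,1)}$.

**Lemma 1.** *Let the event $A$ depend only on which histories appear, and imply that $v$ does. Then $E[\tilde P(v,x);A]=\mathbb P(Y_1=x,A)$. In particular, $E[\tilde P(v,x);N\ge1]=P(v,x)\,\mathbb P(N\ge1)$.*

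**Proof:** On $\{N=m\}$ with $m\ge2$, the appearances of $v$ cut the sequence into an initial piece, $m-1$ excursions from $v$ to $v$, and a final piece. Permuting the excursions preserves the probability of the sequence, the value of $N$, and the set of histories that appear. Hence $\mathbb P(Y_i=x,N=m,A)$ is the same for all $i\le m-1$.

Average over $i$ and sum over $m$, the case $m=1$ being trivial. The last claim follows from the Markov property at the first appearance of $v$. ∎

One consequence was used in Section 2.1. In an infinite sequence, the first outcome after each history is unbiased. For a positive process, all histories appear by time $n-1$ except with exponentially small probability. By Lemma 1, trimmed proportions conditioned on that event have exponentially small bias.

Now let $f$ involve $v^1,\dots,v^r$. Report when $v^l$ appears in sequence $l$ for every $l\le r$, which is possible because $n\ge k+1$. Let $\rho_l$ be the time of that first appearance, with $\rho_l=0$ for $l>r$. Conditional on a report and on these times, the remainders after the times $\rho_l$ are independent chains of fixed lengths.

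Let $\tilde P_l(v^j,\cdot)$ be the trimmed proportions after $v^j$ in remainder $l$. If $v^j$ does not appear there, use $\tilde P_j(v^j,\cdot)$ instead. This substitute always exists, and it is needed only for $l\ne j$, in which case it is independent of remainder $l$. By Lemma 1, every $\tilde P_l(v^j,\cdot)$ has conditional mean $P(v^j,\cdot)$.

Average these vectors over $l$ and substitute them into $f$. The result is unbiased and lies between $\min f$ and $\max f$.

For fixed positive $P$ we have $\rho_l=O_p(1)$, and the number of appearances of $v$ in each sequence, divided by $n$, tends to the same positive limit. Thus $\tilde P_l$ differs by $O_p(1/n)$ from the ordinary proportions in sequence $l$, which equal $P+O_p(n^{-1/2})$. The pooled proportions average the latter with weights $1/R+o_p(1)$. The two estimates therefore differ by $o_p(n^{-1/2})$. ∎

### A.2 A restriction that every procedure obeys

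Fix a procedure and a process $P$ that may have zero entries. A function $h$ on histories is *harmonic* if $\sum_xP(v,x)h_{vx}=h_v$ for all $v$. For positive harmonic $h$,
$$P^h(v,x)=P(v,x)\,h_{vx}/h_v$$
is again a process.

Choose positive numbers $\omega_v$ that are linearly independent over the rationals. Let the *cost* of $\gamma$ be the sum of $\omega_v$ over its steps $(v,x)$ with $P(v,x)=0$. Let $\Gamma$ consist of the data of least cost among those with $W(\gamma)>0$. For each $v$, all members of $\Gamma$ contain the same number of zero-probability steps out of $v$.

Let $C_\gamma>0$ be $W(\gamma)$ times the product of $P(v,x)$ over the remaining steps. Write $o_l$ and $e_l(\gamma)$ for the opening and final histories of sequence $l$, and set
$$w(h)=\sum_{\gamma\in\Gamma}C_\gamma\prod_{l=1}^Rh_{e_l(\gamma)},\qquad u(h)=\sum_{\gamma\in\Gamma}C_\gamma T(\gamma)\prod_{l=1}^Rh_{e_l(\gamma)}.$$

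**Lemma 2.** *For every positive harmonic $h$, $\ |u(h)/w(h)-f(P^h)|\le B$.*

**Proof:** Replace each zero in row $v$ of $P$ by $\varepsilon^{\omega_v}$, multiply entry $(v,x)$ by $h_{vx}/h_v$, and normalize the rows. This gives a positive process $P_\varepsilon$. As $\varepsilon\to0$, the normalizing factors tend to one and $P_\varepsilon\to P^h$. The ratios of $h$ telescope along each sequence, so for $W(\gamma)>0$,
$$W(\gamma)\,\mathbb P_\varepsilon(\gamma)=\varepsilon^{\mathrm{cost}(\gamma)}\,C_\gamma\prod_l\frac{h_{e_l(\gamma)}}{h_{o_l}}\,(1+o(1)).\tag{1}$$
There are finitely many $\gamma$, and the factors $h_{o_l}$ are common to all of them. Hence $\mu(P_\varepsilon)\to u(h)/w(h)$. ∎

### A.3 A reference process

Let $\delta_a$ be the unit vector of the letter $a$, and put $G(v)=\sum_{i=1}^k2^{i-1}\delta_{v_i}$. Then
$$G(vx)=\tfrac12\big(G(v)-\delta_{v_1}\big)+2^{k-1}\delta_x.\tag{2}$$
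Consider the process whose row $v$ is $(G(v)+\delta_{v_1})/2^k$. Its streaks are absorbing. Absorption is certain, since the latest letter can always be repeated.

By (2), each coordinate of $G$ is harmonic. So the probabilities $g_a(v)$ of absorption in the streak of each letter $a$ form the vector $g(v)=G(v)/(2^k-1)$. These vectors have two properties.

- **(a)** They are distinct for distinct $v$, by uniqueness of binary expansions.
- **(b)** For each $v$, the vectors $g(vx)$ are linearly independent. By (2), their matrix is a positive multiple of the identity plus a nonnegative matrix of rank at most one.

Absorption probabilities solve a nonsingular linear system, so both properties survive small changes to the mixed rows. Make such a change so that all entries in the mixed rows are positive. Call the result the *reference process*, and let $g$ now denote its absorption probabilities.

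**Lemma 3.** *Define $\Gamma$ from the reference process. Let $v$ be the streak of the letter $a$, and suppose that some member of $\Gamma$ has no sequence ending at $v$. Let $d$ be a positive probability vector on the letters other than $a$. Then there are processes $P_y$, weights $w_j\ge0$ not all zero, and numbers $T_j\in[\min T,\max T]$, such that*
$$\left|\frac{\sum_{j=0}^{Rn}w_jT_j(1-y)^j}{\sum_{j=0}^{Rn}w_j(1-y)^j}-f(P_y)\right|\le B\qquad(0<y<1).\tag{3}$$
*Here $P_y(v,a)=1-y$ and $P_y(v,x)=yd_x$ for $x\ne a$. The other rows do not depend on $y$, and the other streaks are absorbing.*

**Proof:** Take $h=1-g_a+\varepsilon^{\omega_v}g_a$. Then $h_v=\varepsilon^{\omega_v}$. For $s\ne v$, $h_s\to1-g_a(s)$, which is positive because another streak can be reached from $s$.

Define the rows $s\ne v$ as in the proof of Lemma 2, and row $v$ as in the statement. The normalizing factors again tend to one, and the process converges to a $P_y$ of the stated form.

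A step that breaks the streak $v$ has probability
$$yd_x=\varepsilon^{\omega_v}\cdot\frac{yd_x}{h_{vx}}\cdot\frac{h_{vx}}{h_v},$$
where $h_{vx}$ has a positive limit. Suppose that $\gamma$ breaks this streak $\beta$ times, continues it $j$ times, and has $b$ sequences ending at $v$. Telescoping gives
$$W(\gamma)\,\mathbb P_\varepsilon(\gamma)\prod_lh_{o_l}=\varepsilon^{\mathrm{cost}(\gamma)+b\omega_v}\,y^\beta(1-y)^j\,(C'_\gamma+o(1)),$$
where $C'_\gamma$ does not depend on $y$ and is positive when $W(\gamma)$ is.

By hypothesis, the smallest exponent is attained exactly by the members of $\Gamma$ with $b=0$. These share one value of $\beta$, so $y^\beta$ cancels from the limit of $\mu$. Grouping them by $j$ gives (3). ∎

### A.4 Proof of Theorem 1(i)

The function $E_P[WT]-f(P)E_P[W]$ is a polynomial in $P$. If it vanishes on an open set of processes, it vanishes for all processes. We may therefore assume $B=0$, and must show $r\le R$.

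Let $P$ be the reference process and put $h_v(t)=\sum_at_ag_a(v)$. This is positive and harmonic when all $t_a>0$. Then $w$ is a nonzero form of degree $R$ in $t$. The $g(v)$ are distinct probability vectors by (a), so no two of the linear forms $h_v$ are proportional. It suffices to show that $h_v$ divides $w$ whenever $f$ involves $v$.

*Mixed histories.* Lemma 2 gives the identity of rational functions
$$\frac uw=\text{constant}+\sum_{s\text{ mixed}}\frac{L_s}{h_s},\qquad L_s=\sum_xc(s,x)P(s,x)h_{sx}.$$
Clearing denominators shows that $h_v$ divides $wL_v\prod_{s\ne v}h_s$, the product being over mixed $s$.

Now $h_v=\sum_xP(v,x)h_{vx}$ with all $P(v,x)>0$, and the $h_{vx}$ are linearly independent by (b). So $h_v$ could divide $L_v$ only if $c(v,\cdot)$ were constant, which it is not. A nonzero linear form is prime, so $h_v$ divides $w$.

*Streaks.* Let $v$ be the streak of $a$, and suppose that some member of $\Gamma$ has no sequence ending at $v$. Since $c(v,\cdot)$ is not constant, we can choose $d$ in Lemma 3 with $\sum_{x\ne a}d_xc(v,x)\ne c(v,a)$. Then $f(P_y)$ is a nonconstant affine function of $y$.

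It equals the ratio in (3) on $(0,1)$, and hence, as a rational function, for all $y<1$. But for every $y<1$ that ratio is a weighted average of the $T_j$, and so stays bounded as $y\to-\infty$. This is a contradiction. Thus every member of $\Gamma$ has a sequence ending at $v$, and $h_v$ divides every term of $w$. ∎

### A.5 Proof of Theorem 2

**Part (i).** Identify $v$ with the integer $\sum_i2^{i-1}v_i\in\{0,\dots,M\}$, where $M=2^k-1$. Its successors are $v^-=\lfloor v/2\rfloor$ after a miss and $v^+=v^-+2^{k-1}$ after a hit. For mixed $v$, that is for $0<v<M$, we have $v^-<v<v^+$.

For $K>1$, put $g(0)=0$, $g(M)=1$, and $g(v)=K^v/(1+K^v)$ otherwise. Let $P$ have absorbing streaks and, for mixed $v$,
$$p_v=\frac{g(v)-g(v^-)}{g(v^+)-g(v^-)}.\tag{4}$$
Then $g$ is harmonic, and so is $h=1-g+tg$. The function $g_t=tg/h$ is harmonic for $P^h$, so the hit probabilities of $P^h$ are given by (4) with $g_t$ in place of $g$.

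Take $t=K^{-s}$, with $s\in(0,M)$ not an integer. For mixed $v$, $g_t(v)=K^{v-s}/(1+K^{v-s})$. Let $K\to\infty$.

- If $v<s$, the hit probability is at most $g_t(v)/g_t(v^+)\to0$.
- If $v>s$, the miss probability is at most $(1-g_t(v))/(1-g_t(v^-))\to0$.

Therefore $f(P^h)\to F(s)=\sum_{v>s}c_v$, which has a jump of size $|c_v|$ at each mixed $v$.

On the other hand, expanding the products in $u$ and $w$ gives
$$\frac uw=\frac{\sum_{j=0}^Rw_jT_jt^j}{\sum_{j=0}^Rw_jt^j},\tag{5}$$
where $w_j\ge0$ and $T_j\in[\min T,\max T]$ depend on $K$ but not on $t$. Scale so that $\max_jw_j=1$. Pass to a subsequence along which every $T_j$ converges and $\log_Kw_j\to\lambda_j\in[-\infty,0]$.

For all but finitely many $s$, a single index $j(s)$ maximizes $\lambda_j-js$, and (5) tends to $\lim T_{j(s)}$. Since $j(s)$ is monotone, this limit is a step function with at most $R$ jumps. By Lemma 2 it lies within $B$ of $F$, apart from finitely many points.

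The function $F$ has at least $R+1$ jumps of size at least $c$. At one of them the step function is locally constant, so $2B\ge c$.

If $f$ involves exactly $R+1$ histories, apply Theorem 1(ii) to the $R$ terms with the largest $|c_v|$ and replace the remaining probability by $1/2$. The bias is at most $c/2$.

*Stationary openings.* The openings are now part of the data, and (1) acquires a factor $\prod_l\pi(o_l)$, where $\pi$ is stationary for $P_\varepsilon$. Let $q_0$ and $q_M$ be the histories reached on breaking the streaks $0$ and $M$. Let $Z(q,v)$ be the expected number of visits to a mixed $v$ from $q$ under $P$.

Equating the rates of passage from $0$ to $M$ and from $M$ to $0$, and then counting visits between streaks, gives
$$\frac{\pi(0)}{h_0}\sim\varepsilon^{\omega_M}(1-g(q_M)),\qquad \frac{\pi(M)}{h_M}\sim\varepsilon^{\omega_0}\,t\,g(q_0),$$
$$\frac{\pi(v)}{h_v}\sim\varepsilon^{\omega_0+\omega_M}\big[(1-g(q_M))Z(q_0,v)+t\,g(q_0)Z(q_M,v)\big],$$
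up to one common factor. Each is a power of $\varepsilon$ times a nonzero polynomial in $t$ of degree at most one, with nonnegative coefficients. Add these powers to the cost. Then (5), and with it the lower bound, holds with $2R$ in place of $R$.

**Part (ii).** Let $m=\lfloor(n-3k)/2\rfloor$, and let $v^1,v^2,\dots$ be the mixed histories involved. Require the outcomes of sequence 1 to begin with
$$0^{k+J_0}\,1^{k+J_1}\,0\,v^1\qquad\text{for some }J_0,J_1\in\{0,\dots,m-1\},$$
omitting $v^1$ if there is none. For each further $v^l$, require the outcomes of sequence $l$ to begin with $v^l$. Report when these requirements are met.

Each sequence has room for one more outcome, and that outcome is conditionally unbiased for $p_{v^l}$. Given a report, $J_1=j$ has probability proportional to $p_{\mathbf 1}^j$. Thus the indicator of $J_1\ge1$ estimates $p_{\mathbf 1}$ with absolute bias
$$\frac{p_{\mathbf 1}^m}{1+p_{\mathbf 1}+\dots+p_{\mathbf 1}^{m-1}}\le\frac1m.$$
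Likewise, the indicator of $J_0=0$ estimates $p_{\mathbf 0}$ with bias at most $1/m$. Substitute these estimates into $f$.

**Part (iii).** The upper bound follows as in (i), by estimating the first $\min(R,r)$ terms and guessing $1/2$ for the other probabilities.

For the lower bound, let $z$ be a further letter. Let $P$ move from $i_l$ to $j_l$ or to $z$ with probability $1/2$ each, and make all other letters absorbing. Set $h_{j_l}=t_l$, $h_{i_l}=(1+t_l)/2$, and $h=1$ elsewhere. Then $h$ is harmonic, and
$$f(P^h)=\sum_l\frac{c_lt_l}{1+t_l},\qquad \frac uw=\frac{\sum_\alpha w_\alpha T_\alpha t^\alpha}{\sum_\alpha w_\alpha t^\alpha},$$
where $w_\alpha>0$ and each monomial $t^\alpha$ has degree at most $R$.

Put $t_l=K^{\theta_l}$, with positive and rationally independent $\theta_l$, and let $K\to\infty$. One monomial dominates. It contains a set $S$ of at most $R$ variables.

For any $J$ disjoint from $S$, the same monomial still dominates if we set $t_l=1/K$ for $l\in J$. The limit of $u/w$ is then unchanged, while $f(P^h)\to\sum_{l\notin J}c_l$. As $J$ varies, the largest and smallest of these limits differ by $\sum_{l\notin S}|c_l|$. Lemma 2 gives $2B\ge\sum_{l\notin S}|c_l|\ge\sum_{l>R}|c_l|$. ∎

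## Appendix B: Section 3 Proofs

**Proof of Theorem 3(i).** By Lemma 1, each trimmed proportion may be replaced by the first outcome after the corresponding streak. Let $Y$ be the outcome that follows time $\tau_1$. On $\{\tau_0<\tau_1\le n-1\}$, $Y$ has mean $p_{\mathbf 1}$ by the Markov property.

If instead $\tau_1<\tau_0$, a hit leaves the history at $\mathbf 1$ and uses up one trial. Hence
$$\mathbb P(Y=1,\ \tau_1<\tau_0\le n-1)=p_{\mathbf 1}\,\mathbb P(\tau_1<\tau_0\le n-2).$$
Combining the two cases,
$$E[Y-p_{\mathbf 1};\ \tau\le n-1]=-p_{\mathbf 1}\,\mathbb P(\tau_1<\tau_0=n-1).$$
The same argument applies to the indicator of a miss after time $\tau_0$, with $1-p_{\mathbf 0}$ in place of $p_{\mathbf 1}$. Since $D_k=p_{\mathbf 1}+(1-p_{\mathbf 0})-1$, adding the two identities gives the formula.

The bias is nonzero because the chain can reach one streak within $k$ steps, remain there, and first complete the other at time $n-1\ge 2k$. It decays exponentially because hitting times in a finite irreducible chain have geometric tails. ∎

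**The numerical bound.** Let $q_j$ be the probability that $j$ fair flips contain no three consecutive heads. Then $q_0=q_1=q_2=1$ and $q_j=q_{j-1}/2+q_{j-2}/4+q_{j-3}/8$, so $q_j\le1.2\,(0.92)^j$ by induction.

With 100 shots, time $n-1$ is shot 99. The first run of three hits is completed there with probability $q_{95}/16$, and likewise for misses. The magnitude of the bias is therefore at most $(q_{95}/16)/(1-2q_{99})<3\times10^{-5}$.

**Proof of Theorem 3(ii).** Since $R=1$, any member of $\Gamma$ ends away from at least one of the two streaks. Apply Lemma 3 to such a streak. The other streak is absorbing, so $D_k(P_y)=1-y$.

Let $\phi(y)$ be one minus the ratio in (3). Then $|\phi(y)-y|\le B$ on $(0,1)$, and $\phi(0)\le B$ by continuity. Because $T_j\le1$, $\phi$ is a ratio of polynomials in $1-y$ with nonnegative coefficients and degree at most $n$. It follows that $\phi(y)\le(1-y)^{-n}\phi(0)$, and so
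$$y\le B\big(1+(1-y)^{-n}\big).$$
Taking $y=1/(n+1)$ gives $B\ge1/\big((1+e)(n+1)\big)>1/(4n+4)$. ∎
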